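# A Prékopa Theorem for Partial Wasserstein Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

Two shapes that overlap only in part can be registered by minimizing a partial Wasserstein-1 (PW) discrepancy. This objective is a minimum over transport plans, and it may have many local minima even for translations. We show that it has no spurious ones when both shapes are log-concave, apart from the plateau where nothing is matched. In every dimension, the mass-type discrepancy is convex in the translation, and the negative of the distance-type discrepancy is log-concave. In particular, the earth mover's distance between two log-concave measures is convex under translation. These facts follow from an extension of Prékopa's theorem to the PW discrepancy, which also gives a Brunn–Minkowski inequality and shows that the two types of PW registration have the same solutions. Convexity can fail if only one shape is log-concave, or if the norm is not Euclidean. The proof lifts the dual potentials to Minkowski spacetime.

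## 1 Introduction

Registration asks for a transformation that brings a source shape onto a reference shape. For shapes with outliers or missing parts, Wang et al. (2022) minimize one of two PW discrepancies. The mass-type discrepancy $\mathcal L_{M,m}$ matches a prescribed mass $m$, while the distance-type discrepancy $\mathcal L_{D,h}$ pays a reward $h$ for each unit of matched mass.

Two of their observations motivate this work. First, when they plot the discrepancies against a translation in a toy example, the curves have two valleys. Second, they point out that the two registration problems are in general different, because the threshold $h$ corresponding to a given $m$ changes as the source moves.

The reference set in that example consists of two clusters. We therefore ask: *does the PW discrepancy create these difficulties, or does it only inherit them from the data?* The natural test class is that of log-concave measures, which includes solid convex bodies, flat convex patches, segments and Gaussians.

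The answer is not evident. Each fixed plan has a convex cost, but switching between plans can produce concave kinks. For the maximum norm this already happens with two segments. We prove that for the Euclidean norm it never happens.

The contributions are as follows.

- We prove a Prékopa theorem for both PW discrepancies (Theorems 1 and 2). It covers translations and Minkowski combinations in all dimensions. To our knowledge, it is new even for the ordinary earth mover's distance in the plane.
- We deduce that translational registration of log-concave shapes has no spurious local minima, and that a single fixed threshold reproduces the mass-type solutions (Corollaries 1 and 2).
- We obtain a Brunn–Minkowski inequality and a barrier bound for sampled point sets (Corollaries 3 and 4), and we give examples showing the role of the hypotheses.

## 2 Related Work

The theory of partial transport was developed by Caffarelli & McCann (2010) and Figalli (2010), mainly for the quadratic cost. For the distance cost we use the dual forms in Piccoli & Rossi (2016) and Wang et al. (2022).

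Transport under translation was introduced by Cohen & Guibas (1997). Convexity is elementary for complete transport in two cases: the quadratic cost (see also Engquist et al., 2016) and the real line. In both, one plan is optimal for all translations. For general point sets the available guarantees come from global search or approximation (Cabello et al., 2008), and partial matching on the line can have quadratically many separate minima (Bringmann et al., 2024). In our setting both the plan and the matched parts change with the translation.

Prékopa (1973) proved that marginals of log-concave functions are log-concave. Proofs by second variation go back to Brascamp & Lieb (1976). We borrow the strategy of solving an auxiliary elliptic equation from Cordero-Erausquin & Klartag (2012) and Kolesnikov & Milman (2018). Our vector fields are infinitesimal versions of the generalized geodesics of Ambrosio et al. (2008). Those curves also underlie the recent contraction theorem of Cherf et al. (2026), who discuss a related second-variation argument of Han and Zhu. Generalized geodesics belong to the quadratic cost, and the main new step here is to make them apply to the distance cost.

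## 3 Preliminaries on the PW Discrepancies

Let $\alpha,\beta$ be finite measures on $\mathbb R^d$ with finite first moments and masses $m_\alpha,m_\beta$. Let $\Gamma_m$ be the set of nonnegative measures on $\mathbb R^d\times\mathbb R^d$ with mass at least $m$ and marginals at most $\alpha$ and $\beta$. With $|\cdot|$ the Euclidean norm, define
$$
\mathcal L_{M,m}=\inf_{\pi\in\Gamma_m}\int|x-y|\,d\pi,\qquad 
\mathcal L_{D,h}=\inf_{\pi\in\Gamma_0}\int(|x-y|-h)\,d\pi .
$$
If $m=m_\alpha=m_\beta$, the first quantity is the earth mover's distance $\mathcal W_1$. We call $G_h=-\mathcal L_{D,h}\ge0$ the *gain*. It is positive exactly when the supports are at distance less than $h$.

We use two known dualities. For $h,m\ge0$,
$$
G_h(\alpha,\beta)=\inf\Big\{\int f\,d\alpha+\int(h-f)\,d\beta:\ f\text{ is 1-Lipschitz},\ 0\le f\le h\Big\},\tag{1}
$$
$$
\mathcal L_{M,m}=\sup_{h\ge0}\,(mh-G_h).\tag{2}
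$$
The first is the Kantorovich–Rubinstein form cited above. The second is Legendre duality for the convex, nondecreasing, lower semicontinuous function $m\mapsto\mathcal L_{M,m}$.

By (1), $G_h$ is increasing in each measure and $h$-Lipschitz in total variation. By (1) and (2), both discrepancies are 1-Lipschitz in each measure with respect to $\mathcal W_1$.

A nonzero finite measure is *log-concave* if it has a log-concave density on some affine subspace. Its convolution with a Gaussian has a log-concave density on $\mathbb R^d$.

## 4 Convexity of PW Registration

We formulate the problem in Sec. 4.1, state the theorems in Sec. 4.2 and their consequences in Sec. 4.3, and explain the method in Sec. 4.4. The proofs are in the appendix.

### 4.1 Problem Formulation

Let $\Theta\subseteq\mathbb R^k$ be convex. We call nonzero finite measures $(\alpha_\theta)_{\theta\in\Theta}$ a *log-concave family* if either

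- **(a)** they have densities $\alpha_\theta(x)$ that are jointly log-concave in $(x,\theta)$, or
- **(b)** they are the translates of one log-concave measure by an affine function of $\theta$.

The basic case is a fixed reference $\alpha$ together with the translates $\beta+t$ of a source $\beta$. Type (a) also allows changes of shape, such as Lebesgue measure on a polytope $\{y:n_i\cdot y\le\theta_i\}$ with movable faces.

### 4.2 Main Theorems

**Theorem 1.** *If $(\alpha_\theta)$ and $(\beta_\theta)$ are log-concave families, then*
$$(\theta,h)\longmapsto-\mathcal L_{D,h}(\alpha_\theta,\beta_\theta)$$
*is log-concave on $\Theta\times[0,\infty)$.*

Since $G_h(\alpha,\alpha)=hm_\alpha$, the case $\alpha_\theta=\beta_\theta$ is Prékopa's theorem. For the mass-type discrepancy, the corresponding statement concerns the mean distance between matched points.

**Theorem 2.** *Under the same assumption,*
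$$(\theta,r)\longmapsto e^{-r}\mathcal L_{M,e^r}(\alpha_\theta,\beta_\theta)\in[0,+\infty]$$
*is convex on $\Theta\times\mathbb R$.*

### 4.3 Consequences for Registration

In this subsection $\alpha,\beta$ are log-concave and $\bar m=\min(m_\alpha,m_\beta)$.

**Corollary 1 (Landscape).** *For $m\le\bar m$, the function $t\mapsto\mathcal L_{M,m}(\alpha,\beta+t)$ is convex. In particular, $t\mapsto\mathcal W_1(\alpha,\beta+t)$ is convex when the masses agree. Every local minimizer of $t\mapsto\mathcal L_{D,h}(\alpha,\beta+t)$ with a nonzero value is global. If both measures are centrally symmetric, aligning their centers is optimal for all $m$ and $h$.*

**Corollary 2 (Equivalence of the two types).** *Let $\mathcal P(m)=\min_t\mathcal L_{M,m}(\alpha,\beta+t)$. For every $h>0$ there is $m\in(0,\bar m]$ such that*
$$\operatorname*{argmin}_t\mathcal L_{D,h}(\alpha,\beta+t)=\operatorname*{argmin}_t\mathcal L_{M,m}(\alpha,\beta+t).$$
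*Conversely, for every $m\in(0,\bar m)$ with $\mathcal P(m)>0$, this equality holds for some $h>0$.*

**Corollary 3 (Brunn–Minkowski inequality).** *Let $K_0,K_1,L_0,L_1$ be convex bodies, each carrying Lebesgue measure. If both gains on the right are positive, then*
$$G_{h_0+h_1}(K_0+K_1,L_0+L_1)^{\frac1{d+1}}\ge G_{h_0}(K_0,L_0)^{\frac1{d+1}}+G_{h_1}(K_1,L_1)^{\frac1{d+1}}.$$

Equality holds when one triple $(K_i,L_i,h_i)$ is a dilate of the other. Taking $L_i=K_i$ and $h_i=|K_i|^{1/d}$ gives the classical inequality.

**Corollary 4 (Point sets).** *Let $\hat\alpha,\hat\beta$ be weighted point sets with masses $m_\alpha,m_\beta$, and put $\Delta=\mathcal W_1(\hat\alpha,\alpha)+\mathcal W_1(\hat\beta,\beta)$. Let $\hat{\mathcal L}(t)$ be either discrepancy between $\hat\alpha$ and $\hat\beta+t$. Then on every segment $[t_0,t_1]$,*
$$\hat{\mathcal L}\le\max\{\hat{\mathcal L}(t_0),\hat{\mathcal L}(t_1)\}+2\Delta .$$
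*For the distance type, adding arbitrary outliers of total mass $\varepsilon$ increases the error term by at most $h\varepsilon$.*

### 4.4 The Method

Formula (1) measures two regions of $\mathbb R^{d+1}$, one below the graph of $f$ and one above it. As $\theta$ varies, we deform these regions so that the logarithm of their total mass has nonpositive second derivative. By the Jacobian formula, it suffices to use velocity fields that expand mass at one common rate and satisfy $\operatorname{tr}(Du)^2\ge0$.

The difficulty is that the regions are not convex, and their boundaries must keep satisfying the dual constraint. Ordinary gradient fields need not preserve it.

We use the fact that the Lipschitz constraint is quadratic:
$$|x-y|^2-(f(x)-f(y))^2\ge0,$$
with equality for matched points. Thus a matching that is optimal for the distance becomes, after lifting, optimal for the Minkowski quadratic form. It is therefore generated by a convex function on $\mathbb R^{d+1}$. Gradient fields for the Hessian metric of this function, suitably coupled across the boundary, have all the required properties.

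## 5 Examples and Analysis

In both examples below, $\mathcal W_1$ has a strict local maximum along a line of translations, so it is not even quasiconvex.

### 5.1 One Log-Concave Shape Is Not Enough

In the plane, let $\alpha=\frac12(\delta_{e_1}+\delta_{-e_1})$, and let $\beta$ be the uniform probability on $[-e_2,e_2]$. At $t=0$ every plan costs $\int_0^1\sqrt{1+y^2}\,dy$. At $t=\pm se_1$, match the middle half of the segment to the nearer atom. The cost is
$$\int_0^{1/2}\sqrt{(1-s)^2+y^2}\,dy+\int_{1/2}^1\sqrt{(1+s)^2+y^2}\,dy,$$
whose derivative at $s=0$ is negative.

### 5.2 The Norm Matters

Give $\mathbb R^4$ the maximum norm. Let $\alpha$ and $\beta$ be the laws of $x(1,-1,1,-1)$ and $y(1,-1,-1,1)$, with $x,y$ uniform on $[-1,1]$. Both are log-concave. Translate $\beta$ by $-(1+s,1+s,1-s,1-s)$, where $|s|<1$. The distance between the points labelled $x$ and $y$ is then
$$1+\max\{|x-y|+s,\ |x+y|-s\}.$$
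At $s=0$ this equals $1+|x|+|y|$, so every plan costs $2$. For $s\neq0$, the plan $y=\operatorname{sign}(s)x$ costs $2-|s|+s^2<2$.

## 6 Conclusion

For the Euclidean norm, partial transport preserves the convexity present in the data. Translational registration of log-concave shapes has a single valley, and the mass and distance thresholds lead to the same solutions.

Rotations and free-form pointwise deformations are not covered. It also remains open whether Corollary 3 holds for nonconvex sets, and which other norms satisfy Theorem 1.

# Appendix

Sec. A reduces Theorem 1 to a smooth problem. Sec. B computes its second variation, and Sec. C bounds it. Sec. D proves the remaining statements.

We write $A[e]=e\cdot Ae$, and $\operatorname{tr}(Du)^2$ for the trace of $Du\,Du$. The positive constants $\kappa,C$ may change from line to line.

## A The Smoothed Problem

### A.1 Reduction

Let $d\ge2$, $B=\{|x|\le R\}$, $c(z)=\sqrt{1+|z|^2}$ and $\sigma(\tau)=\log(1+e^\tau)$. For measures on $B$, set
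$$
S_h(\alpha,\beta)=\inf\Big\{\int\sigma(\phi)\,d\alpha+\int\sigma(h-\psi)\,d\beta:\ \phi,\psi\in C(B),\ \psi(y)-\phi(x)\le c(y-x)\Big\}.\tag{3}
$$

**Proposition 1.** *Let $V^\circ,W^\circ$ be smooth on $\mathbb R^d\times\mathbb R$. Suppose that $V^\circ(x,s)$ and $W^\circ(y,s)-\kappa|y|^2$ are convex for some $\kappa>0$, and that $h(s)$ is affine. Then*
$$S(s)=S_{h(s)}\big(e^{-V^\circ(\cdot,s)}1_B,\ e^{-W^\circ(\cdot,s)}1_B\big)$$
*is log-concave.*

*Proof of Theorem 1, assuming Proposition 1.* First, for $h\ge0$,
$$|S_h-G_h|\le m_\alpha+m_\beta.$$
For the upper bound on $S_h$, take $\phi=\psi=f$ from (1) and use $\sigma(\tau)\le\tau_++\log2$. For the lower bound, $\sigma(\tau)\ge\tau_+$ shows that the objective in (3) is at least $\int(h-|x-y|-1)\,d\pi$ for every $\pi\in\Gamma_0$.

Now push both measures forward by $x\mapsto Nx$ and replace $h$ by $Nh$. This multiplies the gain by $N$ and preserves the masses and the hypotheses. Dividing by $N$ and letting $N\to\infty$ proves log-concavity of the gain for the families in Proposition 1. Mollifying and adding a small quadratic term extends this to all finite convex $V^\circ,W^\circ$.

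For families of type (a), restrict to a segment $s\in[0,1]$. We must bound the gain at an interior $s$ from below in terms of the gains at the endpoints. Set $V^\circ=-\log\alpha_s(x)$, extended by $+\infty$ for $s\notin[0,1]$. Its inf-convolutions with $j|\cdot|$ are finite and convex for large $j$, and they increase to its lower semicontinuous hull. For $0<s<1$, the hull equals $V^\circ(\cdot,s)$ almost everywhere. At the endpoints, passing to the hull can only increase the density, and hence the gain. Treat $\beta_s$ in the same way. Dominated convergence gives the inequality for the restrictions to $B$, and we then let $R\to\infty$.

Type (b) reduces to type (a) by Gaussian convolution and $\mathcal W_1$-continuity. For $d=1$, take the product of both measures with the uniform probability on $[0,1]$, which leaves the gain unchanged. ∎

We now turn to Proposition 1. Introduce a variable $\tau\in\mathbb R$ and put
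$$V=V^\circ(x,s)+\sigma(-\tau),\qquad W=W^\circ(y,s)+\sigma(\tau-h(s)),\qquad a=e^{-V},\quad b=e^{-W}.$$
Subscripts on these four functions denote partial derivatives. The functions $V,W$ are jointly convex, and $V_\tau<0<W_\tau$. The objective in (3) equals
$$\int_B\int_{-\infty}^{\phi(x)}a\,d\tau\,dx+\int_B\int_{\psi(y)}^{\infty}b\,d\tau\,dy.\tag{4}$$
Since $V_s,W_s$ are bounded on $B\times\mathbb R$, locally uniformly in $s$, the function $S$ is continuous. We study it near an arbitrary parameter, which we take to be $s=0$.

### A.2 Existence of Smooth Optimizers

We use the following estimate of Trudinger & Wang (2009, Theorem 1.1 and the end of Sec. 4), stated in our sign convention.

> Let $c$ be smooth with $D^2c>0$, and let $H(p)=D^2c(z)$ for $p=\nabla c(z)$. Assume that $p\mapsto-H(p)[e]$ is convex along directions orthogonal to $e$ (condition A3w). Assume that the sets $\nabla c(B-x)$ and $\nabla c(y-B)$ are uniformly convex for $x,y\in B$. Let $\phi\in C^3(B)$, and define $T$ by $\nabla\phi(x)=\nabla c(Tx-x)$. Suppose that $D^2\phi+H(\nabla\phi)>0$, that $T$ maps $\operatorname{int}B$ onto itself, and that $\det DT$ is a given smooth positive function of $(x,\phi,\nabla\phi)$. Then $\phi$ is smooth on $B$, and for $0<\gamma<1$ its $C^{3,\gamma}(B)$ norm is bounded in terms of the data and $\sup|\phi|$.

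Our cost satisfies these assumptions. With $\omega=\sqrt{1-|p|^2}$, we have
$$-H(p)[e]=-\omega\,\big(|e|^2-(p\cdot e)^2\big).$$
The factor in parentheses is nonnegative and constant along directions orthogonal to $e$, while $-\omega$ is convex. Moreover,
$$\nabla c(B-x)=\{p:\ 2x\cdot p+\omega^{-1}-(1+R^2-|x|^2)\,\omega\le0\},\tag{5}$$
and this defining function is uniformly convex. The other family of sets is the reflection of this one.

**Lemma 1.** *The infimum $S(0)$ is attained by smooth functions $\phi,\psi$, and there is a smooth diffeomorphism $T$ of $B$ with the following properties. Write*
$$p=\nabla\phi(x),\qquad \ell=c(Tx-x),\qquad H=D^2c(Tx-x),\qquad M=D^2\phi+H.$$

1. *$p=\nabla c(Tx-x)$, $\ \psi\circ T=\phi+\ell$, and $M>0$.*
2. *$a(x,\phi(x))=b(Tx,\psi(Tx))\det DT(x)$.*
3. *$\phi(x')+c(Tx-x')-\psi(Tx)\ge\kappa|x'-x|^2$ for all $x,x'\in B$.*

*Proof.* Regard the first two identities in property 1 as defining $T$ and $\psi$ from $\phi$. Then $H\,DT=M$. For $\vartheta\in[0,1]$, put
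$$V^\vartheta=\vartheta V-(1-\vartheta)\tau,\qquad W^\vartheta=\vartheta W+(1-\vartheta)(\tau-1).$$
Consider the set of $\vartheta$ for which
$$\log\det DT=W^\vartheta(T,\phi+\ell)-V^\vartheta(x,\phi)\tag{6}$$
has a smooth solution with $M>0$ and $T$ a diffeomorphism of $B$. This set contains $0$, with $\phi=0$.

*The set is open.* On $\partial B$, the vector $DT^\top T$ is a positive multiple of $x$. Hence $H^{-1}T$ is a positive multiple of $M^{-1}x$, and
$$x\cdot H^{-1}T>0.\tag{7}$$
The boundary condition $|T|^2=R^2$ therefore has an oblique linearization, namely $g\mapsto2H^{-1}T\cdot\nabla g$. The linearization of (6) has principal part $\operatorname{tr}(M^{-1}D^2g)$ and zeroth-order coefficient $V^\vartheta_\tau-W^\vartheta_\tau<0$. The linearized problem is thus invertible in Hölder spaces (Gilbarg & Trudinger, 2001, Theorem 6.31). The implicit function theorem gives nearby solutions, which are smooth by linear regularity. Their maps $T$ are $C^1$-close to a diffeomorphism and preserve $\partial B$, so they are diffeomorphisms of $B$.

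*The set is closed.* Since $|Tx-x|\le2R$, the quantity $|\nabla\phi|$ stays uniformly below $1$. At some point $\det DT=1$, whereas the right side of (6) is $(2-\vartheta)\phi+O(1)$. Hence $\sup|\phi|$ is uniformly bounded. The quoted estimate gives uniform $C^{3,\gamma}$ bounds, and (6) bounds $\det DT$ from below. Thus $M^{-1}$ and $DT^{-1}$ are bounded, and all conditions pass to limits.

Taking $\vartheta=1$ gives properties 1 and 2.

For property 3, fix $y\in B$ and let $x'$ minimize $\phi+c(y-\cdot)$ over $B$. Then $\nabla c(y-x')=p(x')+\lambda x'$ with $\lambda\ge0$, and $\lambda=0$ if $x'$ is interior. If $x'\in\partial B$, the convex set $\nabla c(B-x')$ has outer normal $H^{-1}T(x')$ at $p(x')$. It contains $\nabla c(y-x')$, so (7) again forces $\lambda=0$. Therefore $T^{-1}y$ is the unique minimizer. The gradient vanishes there and the Hessian is $M>0$, so compactness gives property 3.

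Finally, the objective in (3) is convex. By property 2, its derivative towards an admissible pair $(\phi',\psi')$ is
$$\int_B(\phi'-\psi'\circ T+\ell)\,a(x,\phi)\,dx\ge0.$$
Hence $(\phi,\psi)$ is optimal. ∎

**Remark.** Regularizing the distance by this cost on nested convex domains follows Li et al. (2014). The continuity method is that of Trudinger & Wang (2009).

Direct differentiation gives
$$
\begin{gathered}
\ell H=I-pp^\top,\qquad H\,DT=M,\qquad \nabla\ell=(DT-I)^\top p,\\
\nabla\psi\circ T=p,\qquad D^2\psi\circ T=H-HM^{-1}H .
\end{gathered}\tag{8}
$$

## B Second Variation

Define the regions
$$P=\{(x,\tau):|x|<R,\ \tau\le\phi(x)\},\qquad Q=\{(y,\tau):|y|<R,\ \tau\ge\psi(y)\}.$$
Parametrize their graphs by
$$X(x)=(x,\phi(x)),\qquad Y(x)=(Tx,\psi(Tx)).$$
Let $d\mu=a(X(x))\,dx$. By Lemma 1, $T_\#\mu=b(y,\psi(y))\,dy$. In integrals against $\mu$, functions on $P$ are evaluated at $X(x)$, and functions on $Q$ at $Y(x)$. Put
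$$S_0=\int_Pa+\int_Qb,\qquad S_1=\int_Pa_s+\int_Qb_s,$$
$$\mathcal I(g)=\int_Pa_{ss}+\int_Qb_{ss}+\int\Big(M^{-1}[\nabla g]+(W_\tau-V_\tau)g^2+2(W_s-V_s)g\Big)d\mu .$$

Along smooth curves $\phi^s,\psi^s$ through $\phi,\psi$, the two terms of (4) have second derivatives
$$
\int_Pa_{ss}+\int\big(\ddot\phi-V_\tau\dot\phi^2-2V_s\dot\phi\big)d\mu,\qquad
\int_Qb_{ss}-\int\big(\ddot\psi-W_\tau\dot\psi^2-2W_s\dot\psi\big)d\mu,\tag{9}
$$
where $\dot\psi,\ddot\psi$ are evaluated at $Tx$.

**Lemma 2.** *For every $g\in C^\infty(B)$,*
$$S(s)\le S_0+S_1s+\tfrac12\mathcal I(g)s^2+o(s^2).$$

*Proof.* Take
$$\phi^s=\phi+sg,\qquad \psi^s\circ T=\psi\circ T+sg-\tfrac12s^2M^{-1}[\nabla g].$$
Consider the expression
$$\phi(x')+c(Tx-x')-\psi(Tx)+s\big(g(x')-g(x)\big).$$
By Lemma 1(3), it is nonnegative unless $e=x'-x$ is $O(|s|)$. In that case it equals
$$\tfrac12M[e]+s\nabla g\cdot e+O(|s|^3)\ge-\tfrac12s^2M^{-1}[\nabla g]-C|s|^3.$$
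Thus $(\phi^s,\psi^s-C|s|^3)$ is admissible. In (4) the first-order terms involving $g$ cancel, and (9) gives the second-order term. ∎

We next rewrite $\mathcal I$ in terms of vector fields. Write $u=(\bar u,u_0)\in\mathbb R^d\times\mathbb R$ and $\operatorname{div}_au=a^{-1}\operatorname{div}(au)$. Define
$$\mathcal R_P(u)=\int_P\Big((\operatorname{div}_au-V_s)^2-\operatorname{tr}(Du)^2-D^2V[(u,1)]\Big)a,$$
where $D^2V$ is the Hessian in $(x,\tau,s)$. Define $\mathcal R_Q(w)$ in the same way, using $b$ and $W$.

**Lemma 3.** *Let $u,w$ be smooth fields with compact supports in $P,Q$. The supports may meet the graphs. Suppose that*
$$u_0\circ X-p\cdot\bar u\circ X=w_0\circ Y-p\cdot\bar w\circ Y=g.\tag{10}$$
*Then*
$$\mathcal I(g)=\mathcal R_P(u)+\mathcal R_Q(w)+\int\Big(M^{-1}[\nabla g+M\bar u-H\bar w]-H[\bar u-\bar w]\Big)d\mu.\tag{11}$$

*Proof.* For small $s$, the map $\mathrm{id}+su$ sends $P$ onto the subgraph of a function $\phi^s$ satisfying $\phi^s(x+s\bar u)=\phi(x)+su_0$. Differentiation gives
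$$\dot\phi=g,\qquad \ddot\phi=-2\nabla g\cdot\bar u-D^2\phi[\bar u].$$
The mass of this subgraph is $\int_P\det(I+sDu)\,a(\cdot+su,s)$, whose second derivative is $\mathcal R_P(u)$. Hence $\mathcal R_P(u)$ equals the first expression in (9).

Likewise, $\mathcal R_Q(w)$ equals the second expression in (9), with
$$\dot\psi=g,\qquad\ddot\psi=-2\nabla g\cdot M^{-1}H\bar w-D^2\psi[\bar w].$$
By (8), $\mathcal I-\mathcal R_P-\mathcal R_Q$ is therefore the $\mu$-integral of
$$M^{-1}[\nabla g]+2\nabla g\cdot(\bar u-M^{-1}H\bar w)+M[\bar u]+M^{-1}[H\bar w]-H[\bar u]-H[\bar w].$$
Completing the square gives (11). ∎

## C The Main Inequality

### C.1 The Minkowski Lift

Let $J=\operatorname{diag}(I_d,-1)$ and $q(x,\tau)=|x|^2-\tau^2$.

**Lemma 4.** *There are smooth functions $\Phi,\Psi$ on $\mathbb R^{d+1}$, with Hessians between $\kappa I$ and $CI$, such that*
$$\nabla\Phi\circ X=JY,\qquad\nabla\Psi\circ Y=JX.$$

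*Proof.* Extend $\phi$ and $\ell$ smoothly beyond $B$. With $n=\phi(x)-\tau$, set
$$\Phi_0=\tfrac12q+\ell n+\Lambda n^2.$$
Since $Y-X=\ell(p,1)$, we have $\nabla\Phi_0\circ X=JY$. Differentiating and using (8),
$$DX^\top D^2\Phi_0\,DX=DX^\top J\,DY=(I-pp^\top)DT=\ell M>0.$$
The term $\Lambda n^2$ contributes $2\Lambda\nabla n\otimes\nabla n$ to the Hessian on $X(B)$. Thus the full Hessian is positive there for large $\Lambda$.

For $x'\ne x$, write $X'=X(x')$ and $y=Tx$. As $q(Y-X)=-1$,
$$
\begin{aligned}
\Phi_0(X')-\Phi_0(X)-\nabla\Phi_0(X)\cdot(X'-X)&=\tfrac12\big(q(Y-X')+1\big)\\
&=\tfrac12\big(c(y-x')^2-(\psi(y)-\phi(x'))^2\big).
\end{aligned}
$$
This is positive. Indeed, $\psi(y)-\phi(x')<c(y-x')$ by Lemma 1(3), while
$$\phi(x')-\psi(y)\le|x'-x|-c(y-x)<c(y-x').$$

Use the Hessian bound for nearby pairs and compactness for the others. We obtain a compact neighborhood $N$ of $X(B)$ such that
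$$\Phi_0(z')\ge\Phi_0(z)+\nabla\Phi_0(z)\cdot(z'-z)+\kappa|z'-z|^2\qquad(z,z'\in N).$$
For $z'\in\mathbb R^{d+1}$, let $\Phi_1(z')$ be the maximum of the right side over $z\in N$. Then $\Phi_1=\Phi_0$ on $N$, and $\Phi_1-\kappa|\cdot|^2$ is convex and Lipschitz. Each mollification $\Phi_2$ of $\Phi_1$ therefore has a bounded Hessian that is at least $2\kappa I$.

Choose a smooth cutoff $\zeta$ supported in $\operatorname{int}N$ and equal to $1$ near $X(B)$. On its support the mollifications converge to $\Phi_0$ in $C^2$. For a sufficiently fine mollification, $\Phi=\zeta\Phi_0+(1-\zeta)\Phi_2$ has the required properties.

To obtain $\Psi$, apply the same construction to $(-\psi,-\phi,T^{-1})$ and compose with $J$. ∎

**Remark.** The final patching step is standard; see Ghomi (2002).

The next lemma is the point of the lift: it makes the positive square in (11) vanish.

**Lemma 5.** *Let $U,Z$ be smooth on $P,Q$, and set*
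$$u=(D^2\Phi)^{-1}\nabla U,\qquad w=(D^2\Psi)^{-1}\nabla Z.$$
*Then $\operatorname{tr}(Du)^2\ge\kappa|Du|^2$ and $\operatorname{tr}(Dw)^2\ge\kappa|Dw|^2$. If (10) holds with $g=(Z\circ Y-U\circ X)/\ell$, then*
$$\nabla g+M\bar u-H\bar w=0.$$

*Proof.* Let $A=D^2\Phi$. Differentiating $Au=\nabla U$ shows that $A\,Du=D^2U-\sum_iu_i\partial_iA$ is symmetric. Thus $A^{1/2}Du\,A^{-1/2}$ is symmetric, and its squared Frobenius norm is $\operatorname{tr}(Du)^2$. The bounds on $A$ give the first claim, and the same argument applies to $w$.

By Lemma 4, $D^2\Phi\,DX=J\,DY$ and $D^2\Psi\,DY=J\,DX$. Together with (8) and (10), this gives
$$\nabla(U\circ X)=DY^\top Ju=DT^\top(\bar u-u_0p)=\ell M\bar u-g\,DT^\top p,$$
$$\nabla(Z\circ Y)=DX^\top Jw=\bar w-w_0p=\ell H\bar w-gp.$$
Subtracting, we get $\nabla(\ell g)=\ell(H\bar w-M\bar u)+g\nabla\ell$, as required. ∎

### C.2 Construction of the Fields

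**Proposition 2.** $\ \inf_{g\in C^\infty(B)}\mathcal I(g)\le S_1^2/S_0$.

*Proof.* **Step 1: a weight at the lateral boundary.** Let $\rho=R^2-|x|^2$ and $\rho^*=\rho\circ T^{-1}$. Replace $V$ by $V+\delta/\rho$ and $W$ by $W+\delta/\rho^*$.

Both functions remain convex for small $\delta>0$. Indeed, $1/\rho$ is convex, and
$$(\rho^*)^2D^2(1/\rho^*)=-D^2\rho^*+2\nabla\rho^*\otimes\nabla\rho^*/\rho^*.$$
This matrix is positive near $\partial B$, because $\rho^*$ is a smooth defining function of a ball. Away from $\partial B$, the uniform convexity of $W^\circ$ in $y$ absorbs the error.

We keep $\phi,\psi,T$ fixed. The measure $\mu$ is multiplied by $\chi=e^{-\delta/\rho}$, and Lemma 1(2) is preserved, so Lemma 3 still holds. In Steps 2–4, the quantities $a,b,\mu,S_0,S_1,\mathcal I$ include these weights, and constants may depend on $\delta$.

**Step 2: a coupled Neumann problem.** On the disjoint union $P\sqcup Q$, let $\nu$ have densities $a$ and $b$. On $Q$, the symbol $\rho$ means $\rho^*$. For $F=(U,Z)$, define
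$$\mathcal E(F)=\int_P(D^2\Phi)^{-1}[\nabla U]\,a+\int_Q(D^2\Psi)^{-1}[\nabla Z]\,b+\int\frac{(Z-U)^2}{\ell}\,d\mu.$$
Let $\mathcal H$ be the completion of the smooth compactly supported pairs for the squared norm $\mathcal E(F)+\|F\|^2$, where $\|\cdot\|$ is the $L^2(\nu)$ norm. As before, supports may meet the graphs.

Put $k=S_1/S_0$, and let $\xi=-V_s-k$ on $P$ and $\xi=-W_s-k$ on $Q$. Then $\xi$ is smooth and bounded, and $\int\xi\,d\nu=0$. For $\lambda>0$, the Lax–Milgram theorem gives $F=F_\lambda\in\mathcal H$ with
$$\mathcal E(F,F')+\lambda\langle F,F'\rangle=\langle\xi,F'\rangle\qquad(F'\in\mathcal H).\tag{12}$$
With $u,w$ as in Lemma 5, the interior equations are
$$\operatorname{div}_au-V_s=k+\lambda U,\qquad \operatorname{div}_bw-W_s=k+\lambda Z.\tag{13}$$
The natural boundary conditions are exactly (10), with $g=(Z\circ Y-U\circ X)/\ell$.

If $F$ is locally $H^j$ up to the graphs, these conormal data are locally $H^{j-1/2}$. Local Neumann regularity then gives $F\in H^{j+1}_{\rm loc}$. Hence $F$ is smooth on $P\sqcup Q$, and Lemma 5 applies.

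We also claim that
$$\|\lambda F_\lambda\|\to0\quad\text{as }\lambda\to0.\tag{14}$$
Testing (12) with $F$ gives $\|\lambda F\|^2\le\langle\xi,\lambda F\rangle$ and $\mathcal E(\lambda F)\le\lambda\|\xi\|^2$. Thus $\lambda F_\lambda$ is bounded in $\mathcal H$, and every weak limit has zero energy. Such a limit is a single constant on $P\sqcup Q$, so it is orthogonal to $\xi$. This proves (14).

**Step 3: weighted integrability.** For $v\in C_c^\infty(\operatorname{int}B)$, expand $\int|\nabla v+\frac12v\nabla\log\chi|^2\chi\ge0$ and integrate by parts. This gives
$$\int|\nabla v|^2\chi\ge\int v^2\Big(\tfrac14|\nabla\log\chi|^2+\tfrac12\Delta\log\chi\Big)\chi\ge\int v^2(\kappa\rho^{-4}-C)\chi.$$
Parametrize $P$ and $Q$ by $x$ and the vertical distance $n\ge0$ from $X(x)$ or $Y(x)$. These coordinates are bi-Lipschitz, and $\nu$ is comparable to $\chi(x)e^{-n}\,dx\,dn$. Integrating in $n$ and passing to the completion yields
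$$\|\rho^{-2}F\|^2\le C\big(\mathcal E(F)+\|F\|^2\big)<\infty.$$

Now test (12) with $\eta^2F$, where $\eta=\min(1/\rho,j)$. We have $\eta\circ X=\eta\circ Y$ and $|\nabla\eta|\le C\rho^{-2}$. Young's inequality gives
$$\int\eta^2|\nabla F|^2d\nu+\int\eta^2g^2d\mu\le C\|\rho^{-2}F\|^2+C\|\xi\|\,\|\rho^{-2}F\|.$$
Letting $j\to\infty$, we obtain
$$\int\rho^{-2}|\nabla F|^2d\nu+\int\rho^{-2}g^2d\mu<\infty.\tag{15}$$

**Step 4: cutoff.** Choose compactly supported cutoffs $0\le\zeta_j\le1$ that are products of a fixed function of $j\rho$ and a fixed function of $\tau/j$. We can arrange that
$$\zeta_j\to1\ \text{ and }\ \nabla\zeta_j\to0\ \text{ pointwise},\qquad|\nabla\zeta_j|\le C/\rho.$$
For large $j$ we also have $\zeta_j\circ X=\zeta_j\circ Y$. Apply Lemma 3 to $\zeta_ju$, $\zeta_jw$ and $\zeta_jg$.

By Lemma 5, the positive square in (11) becomes $M^{-1}[g\nabla\zeta_j]$. The same lemma gives
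$$\operatorname{tr}\big(D(\zeta_ju)\big)^2=\zeta_j^2\operatorname{tr}(Du)^2+2\zeta_j\nabla\zeta_j\cdot(Du\,u)+(u\cdot\nabla\zeta_j)^2\ge-C|u|^2|\nabla\zeta_j|^2.$$
Both error terms have integrals tending to zero, by (15) and dominated convergence. Also, by (13),
$$\operatorname{div}_a(\zeta_ju)-V_s=\zeta_j(k+\lambda U)-(1-\zeta_j)V_s+u\cdot\nabla\zeta_j\longrightarrow k+\lambda U\quad\text{in }L^2(a).$$
The same statements hold on $Q$. The terms of (11) involving $-D^2V$, $-D^2W$ and $-H$ are nonpositive. Therefore
$$\inf\mathcal I\le\limsup_j\mathcal I(\zeta_jg)\le\|k+\lambda F_\lambda\|^2.$$
Letting $\lambda\to0$ and using (14) gives $\inf\mathcal I\le k^2S_0=S_1^2/S_0$.

**Step 5: removing the weight.** Mark the weighted quantities by $\delta$, and let $\mu$ again be unweighted. Completing the square,
$$\mathcal I^\delta(g)=c_\delta+\int\Big(M^{-1}[\nabla g]+(W_\tau-V_\tau)(g-g_0)^2\Big)e^{-\delta/\rho}d\mu.$$
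Here $g_0$ is a fixed smooth function and $W_\tau-V_\tau\ge\kappa$. By dominated convergence, $c_\delta$, $S_0^\delta$ and $S_1^\delta$ tend to their unweighted values.

Choose smooth $g_\delta$ with $\mathcal I^\delta(g_\delta)\le(S_1^\delta)^2/S_0^\delta+\delta$. As $\delta\to0$, a subsequence converges weakly in $H^1_{\rm loc}(\operatorname{int}B)$. Lower semicontinuity on an exhaustion of the ball shows that the limit $g$ lies in $H^1(B)$ and satisfies $\mathcal I(g)\le S_1^2/S_0$. Finally, $C^\infty(B)$ is dense in $H^1(B)$. ∎

*Proof of Proposition 1.* By Lemma 1, $S(0)=S_0>0$. Lemma 2 and Proposition 2 give
$$\limsup_{s\to0}\frac{\log S(s)+\log S(-s)-2\log S(0)}{s^2}\le\frac{\inf\mathcal I}{S_0}-\frac{S_1^2}{S_0^2}\le0.$$
The base point was arbitrary. A continuous function with this property at every point is concave. ∎

This completes the proof of Theorem 1.

## D Remaining Proofs

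*Proof of Theorem 2.* For $i=0,1$, let $z_i<\infty$ be the value of the function at $(\theta_i,r_i)$. Let $(\theta,r,z)$ be a convex combination of the two triples. Using plans of mass $e^{r_i}$, we have for every $v>0$
$$G_{z_i+v}(\alpha_{\theta_i},\beta_{\theta_i})\ge e^{r_i}v.$$
Theorem 1 gives $G_{z+v}(\alpha_\theta,\beta_\theta)\ge e^rv$. Thus $e^rh-G_h(\alpha_\theta,\beta_\theta)\le e^rz$ for $h>z$. The same bound is immediate for $h\le z$. Now apply (2). ∎

*Proof of Corollary 1.* Apply the theorems to families of type (b). A positive local maximum of a log-concave function is global. An even convex function is minimized at the origin, and an even log-concave function is maximized there. ∎

*Proof of Corollary 2.* For $m>0$, the function $t\mapsto\mathcal L_{M,m}$ is continuous, and it is coercive uniformly for $m$ bounded away from zero. Hence the minimum $\mathcal P(m)$ is attained. By Dini's theorem, $\mathcal P$ is left-continuous at $\bar m$.

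By Theorem 2, $\gamma(r)=e^{-r}\mathcal P(e^r)$ is convex. It tends to $0$ as $r\to-\infty$, since we can make the supports meet and match mass near a common point. Therefore $\gamma$ is nondecreasing, and strictly increasing where it is positive. For right derivatives,
$$\mathcal P'(e^r)=\gamma(r)+\gamma'(r).$$
So $\mathcal P$ is continuous and convex on $[0,\bar m]$, and strictly convex where it is positive.

For $h>0$, it follows that $\mathcal P(m)-hm$ has a unique minimizer $m_h$. This minimizer is positive, because $\mathcal P(m)/m\to0$ as $m\to0$. Since $\mathcal L_{D,h}=\min_m(\mathcal L_{M,m}-hm)$, a translation minimizes $\mathcal L_{D,h}$ exactly when it minimizes $\mathcal L_{M,m_h}$. For the converse, take $h=\mathcal P'(m)>0$. ∎

*Proof of Corollary 3.* The indicator of $(1-s)K_0+sK_1$ is jointly log-concave in $(x,s)$, and the gain is homogeneous of degree $d+1$ in $(K,L,h)$. Put $\lambda_i=G_{h_i}(K_i,L_i)^{1/(d+1)}$. The triples $(K_i,L_i,h_i)/\lambda_i$ have gain $1$. Apply Theorem 1 to them at $s=\lambda_1/(\lambda_0+\lambda_1)$, and dilate by $\lambda_0+\lambda_1$. ∎

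*Proof of Corollary 4.* For the pair $(\alpha,\beta+t)$, both discrepancies are quasiconvex in $t$. By Sec. 3, they differ from their point-set versions by at most $\Delta$. By (1), adding mass $\varepsilon$ lowers $\mathcal L_{D,h}$ by an amount in $[0,h\varepsilon]$. ∎
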